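# The Tracking Cost of Symbolic Recovery in Kolmogorov-Arnold Network (KAN) Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-based KAN controllers achieve asymptotic tracking, but the networks they learn need not reveal the formula of the dynamics. This paper determines how fast a controller can track if it must also recover that formula. The setting is a fully actuated plant with exact state measurement, bounded input, a periodic analytic reference, and an arbitrary bounded exogenous disturbance. The drift lies in a compact library of analytic KANs of any depth, closed under shrinking the output, whose nodes vary along the reference. Every such library is shown to have a finite index $\kappa$. Almost sure recovery of the simplest exact network, up to an additive constant, is compatible with an error envelope $\rho$ if and only if $\int_0^\infty\rho^{2\kappa-1}dt=\infty$. It is compatible with a uniform $\mathcal L_p$ error bound if and only if $p\ge 2\kappa-1$. General libraries are handled by search. For nondegenerate tree-structured KANs of unknown shape, an explicit procedure recovers the tree in finite time with $\mathcal L_3$ tracking error. With at least three states and two equal reference coordinates, no smaller exponent is possible for this class, which excludes every bounded-input design with square-integrable tracking error.

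## I. Introduction

Lyapunov-based deep neural network controllers adapt all of their weights online while guaranteeing tracking [1], but the resulting models are hard to read. Kolmogorov-Arnold Networks (KANs) place a univariate function on each edge, so a sparse KAN can be read as a formula [2]. Shen, Xue, Wang, and Dixon [3] combined the two ideas and proved asymptotic tracking under bounded disturbances. They observed that the learned network spreads the dynamics over all of its edges. They posed the problem of achieving symbolic interpretability together with tracking in real time, and suggested adding $\ell_1$ and entropy penalties to the update law.

Sparsity penalties have since been built into adaptive laws for models that are linear in their parameters [4], [5]. These results give ultimate boundedness under excitation assumptions, and [5] leaves KANs for future work. Other results recover structure from a function that is available off line. Fronzi [6] proves identifiability of analytic KANs with one hidden layer under rank conditions. Derivative tests for tree structure are used in [7] and [8], and tree-structured networks have been studied through the differential equations they satisfy [9], [10]. None of these results gives exact recovery of a deep KAN in closed loop.

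The two objectives conflict. As the tracking error vanishes, the state approaches a curve, and different formulas can agree to high order along that curve. For linearly parameterized plants, diminishing excitation is a classical way to reconcile control and identification [11] and remains under study [12]. Information-theoretic limits on combining the two appear in [13]. For a KAN, the unknowns are a graph and its edge functions, and the disturbance in [3] obeys no statistical model.

This paper resolves the conflict for the plant of [3] with a periodic analytic reference and bounded input. There are three contributions.

1) For compact libraries of analytic KANs whose nodes vary along the reference, finitely many derivatives along the reference determine the drift up to a constant. The required order $\kappa$ is bounded in terms of the graphs alone, although the edges may range over infinite-dimensional sets.

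2) If the library is also closed under shrinking the output, Theorem 1 gives necessary and sufficient conditions on the tracking error for symbolic recovery. The critical exponent is $2\kappa-1$. Necessity holds for all well-posed causal controllers, including randomized ones. Sufficiency needs no initial guess of the network.

3) For nondegenerate tree-structured KANs, Theorem 2 gives an explicit procedure with exponent $3$, whatever the depth. It recovers the tree exactly, and recovers the edges on the ranges visited while their slopes are nonzero. The exponent is optimal for the reference simulated in [3]. There, no penalty can guarantee recovery of the tree while preserving bounded input and the inequality $\dot{\mathcal V}_L\le-k_e\|e\|^2$ of [3].

The exponent has a simple origin. A probe of amplitude $\rho$ produces a signal of size $\rho^\kappa$ from the $\kappa$-th derivative, and so carries information of order $\rho^{2\kappa}$. A bounded input can perform about $1/\rho$ such probes per unit time.

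Several tools are borrowed. Randomized inputs against arbitrary noise are developed in [14], and Legendre kernels for derivative estimation in [15]. Differential algebra is applied to superpositions in [16]. Reconstruction of a tree from labels on pairs of leaves follows [17].

### Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$. For a multi-index $\alpha$, $\partial^\alpha$ is the corresponding partial derivative, and $\|f\|_{C^k}\triangleq\max_{|\alpha|\le k}\sup\|\partial^\alpha f\|$. The total variation distance is $\mathrm{TV}(P,P')\triangleq\sup_E|P(E)-P'(E)|$. The constant $C$ may change from line to line. Two classical results are used.

**Fact 1** (Ritt-Raudenbush basis theorem [18, Ch. VII]). Let $\Pi_1,\Pi_2,\ldots$ be polynomials over $\mathbb Q$ in finitely many unknown functions of $t$ and their derivatives. There is an $N$ such that every $\Pi_j$ has a power in the ideal generated by $\Pi_1,\ldots,\Pi_N$ and their derivatives.

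**Fact 2** (Girsanov's theorem [19, Ch. VIII]). Let $W_j$ be countably many independent $(\mathcal F_t)$-Brownian motions under $\mathbb P$. Let $\nu_j$ be progressively measurable, with $\Theta\triangleq\sum_j\int_0^\infty\|\nu_j\|^2dt\le1$. There is an equivalent measure $\mathbb P'$, equal to $\mathbb P$ on $\mathcal F_0$, under which the processes $W_j+\int_0^t\nu_j$ are independent $(\mathcal F_t)$-Brownian motions. The relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is $\frac12\mathbb E\Theta$, so Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb P')\le\frac12\sqrt{\mathbb E\Theta}$.

## II. System Dynamics and Control Objective

The plant is

$$\dot x=f(x)+u+d(t),\tag{1}$$

where $x$ lies in a compact box $\mathcal X\subset\mathbb R^n$. The unknown drift satisfies $\|f\|\le\bar f$ on $\mathcal X$. A *disturbance* is any measurable function with $\|d(t)\|\le\bar d$. The constants $\bar f,\bar d>0$ are known. The tracking error is $e\triangleq x-x_d$.

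**Assumption 1.** The reference $x_d$ is analytic and periodic, with period normalized to $1$. For some known $r>0$, the closed ball of radius $2r$ about each $x_d(t)$ lies in the interior of $\mathcal X$. The initial error is any vector with $\|e(0)\|\le r$.

A *controller* is a causal law that generates $u$ and a model estimate from the state and a random seed $\omega$. It has no other access to $f$ or $d$. Controllers are always required to be well posed: for each drift under consideration, each disturbance, and each seed, the closed loop has a unique solution $(x,u)$, which stays in $\mathcal X$ and depends measurably and causally on $(\omega,d)$. Discontinuous laws are understood in the sense of Filippov [20]. The estimates are measurable functions of $(\omega,x,u)$.

The disturbance is exogenous, meaning that it does not depend on the seed. Randomization is unavoidable. If $\|f^1-f^0\|\le\bar d$, a deterministic controller cannot distinguish $f^0$ with no disturbance from $f^1$ with the disturbance $(f^0-f^1)(x(t))$.

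An *envelope* is a continuous nonincreasing function $\rho:[0,\infty)\to(0,\infty)$ that tends to zero. A controller

- is *bounded* if $\|u\|\le\bar u$;
- *has envelope* $\rho$ if $\|e(t)\|\le\rho(t)$ for all $t\ge T_0$;
- is *$\mathcal L_p$-tracking*, for $0<p<\infty$, if $\int_0^\infty\|e\|^pdt\le\bar E$.

The constants $\bar u,T_0,\bar E$ must be common to all drifts, disturbances, seeds, and initial errors. For a bounded controller, either tracking property implies $e(t)\to0$. The objective is to combine tracking with symbolic recovery, which is defined next.

## III. Control Development

### A. KAN Architecture

A KAN is a finite directed acyclic graph with $n$ input nodes and $n$ output nodes. No edge enters an input or leaves an output. Each edge $v\to w$ carries a univariate function $\phi_{wv}$. The node values are

$$\eta_i=x_i\ \text{ at the inputs},\qquad \eta_w=\sum_{v\to w}\phi_{wv}(\eta_v)\ \text{ elsewhere}.\tag{2}$$

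Each $\phi_{wv}$ is defined on a compact interval containing $\eta_v(\mathcal X)$. The output values form the map $\Phi:\mathcal X\to\mathbb R^n$. Layered graphs, as in [3], are a special case. A KAN is *swept* if every node with an outgoing edge is nonconstant along $x_d$.

**Definition 1.** A *template* is a set of swept KANs with analytic edges, on a fixed graph with fixed edge intervals, such that:

1. it is compact in the $C^\infty$ topology of the edges;
2. it is closed under multiplying all edges into the outputs by a common factor in $[0,1]$.

A *library* is a finite list of templates in order of preference, for example by number of edges, that contains at least one nonconstant map.

A template may assign a symbolic form such as $a\sin(bs+c)$ to each edge, with compact parameter ranges. It may also leave the edges free, subject to a uniform bound on a fixed complex neighborhood of each interval. In both cases, a fixed positive lower bound on the oscillation of each non-output node along $x_d$ keeps the set swept and compact.

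**Definition 2.** Let $f$ be the map of a network in the library. Let $\mathcal K_*$ be the first template containing a network whose map is $f$ plus a constant, and let $\mathcal Z\subset\mathcal K_*$ be the set of these networks. A controller achieves *symbolic recovery* if, for every such $f$, every disturbance, and every initial error, the following holds almost surely: its estimate lies in $\mathcal K_*$ from some time on, and the distance from the estimate to $\mathcal Z$ tends to zero.

Thus the graph and any symbolic labels are exactly right after a finite time. The additive constant is excluded because it can be traded against $d$.

**Definition 3.** The *index* $\kappa$ of a library is the least $k\ge1$ such that any two of its maps whose partial derivatives of orders $1,\ldots,k$ agree along $x_d$ differ by a constant.

Tree-structured KANs are also treated directly, without compactness or analyticity. A *formula* is a rooted tree whose leaves are distinct inputs and whose internal nodes have at least two children. Each node $v$ has one outgoing edge $\phi_v\in C^3$, and node values are given by (2). The value of the formula is $F=\phi_o(\eta_o)$, where $o$ is the root. Constants correspond to the empty tree. A formula is *regular* if, along $x_d$:

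- **(R1)** the set $U$ of times at which every $\phi_v'(\eta_v)$ is nonzero is dense;
- **(R2)** $\phi_v''(\eta_v)\not\equiv0$ for every internal node $v\ne o$.

Condition (R2) excludes affine hidden edges, which could be merged into the parent. A swept analytic formula is regular whenever its edges are nonconstant and the edges leaving its internal nodes $v\neq o$ are not affine.

### B. Adaptation Law

Fix an order $k\ge1$. The adaptive law estimates the periodic functions $\partial^\alpha f(x_d(t))$ for $1\le|\alpha|\le k$. It runs in epochs $m=1,2,\ldots$, each a whole number of periods. In epoch $m$, the period is divided into $m$ equal *cells*, and each estimate $\hat\theta_\alpha$ is constant on every cell.

Each period of epoch $m$ is assigned a *scale* $h=2^{-j}/m\le r/\sqrt n$, with $j\ge1$ an integer, and is cut into *blocks* of length $2h$. The blocks are therefore dyadic subintervals of the cells. For each block $[t_0,t_0+2h]$, an independent vector $\zeta$ is drawn uniformly from $[-1,1]^n$. With $b(s)\triangleq\sin^2\pi s$, the probing signal is

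$$\xi(t_0+hs)\triangleq\begin{cases}h\,b(s)\,\zeta,&0\le s\le1,\\0,&1\le s\le2.\end{cases}\tag{3}$$

Hence $\|\xi\|\le\sqrt n\,h\le r$ and $\|\dot\xi\|\le\pi\sqrt n$. Each block yields the measurement

$$Y\triangleq\frac1h\int_{t_0}^{t_0+h}(\dot x-u)\,dt-\frac1h\int_{t_0+h}^{t_0+2h}(\dot x-u)\,dt,\tag{4}$$

which requires only values of $x$ and integrals of $u$.

Let $\ell_j$ be the Legendre polynomial of degree $j$, scaled so that $\mathbb E[\ell_j(\zeta_1)\zeta_1^j]=j!$. Define $K_\alpha(\zeta)\triangleq\prod_i\ell_{\alpha_i}(\zeta_i)\big/\int_0^1b^{|\alpha|}$. If $|\alpha'|\le|\alpha|$ and $\alpha'\ne\alpha$, then $\alpha_i'<\alpha_i$ for some $i$. Orthogonality therefore gives

$$\mathbb E[K_\alpha\zeta^{\alpha'}]=0,\qquad\mathbb E[K_\alpha\zeta^\alpha]=\alpha!\Big/\int_0^1b^{|\alpha|}.\tag{5}$$

Each cell stores a weight $\Lambda$ and the values $\hat\theta_\alpha$, all reset to zero when an epoch starts. After each block, its cell is updated by

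$$\Lambda\leftarrow\Lambda+h^{2k},\qquad\hat\theta_\alpha\leftarrow\hat\theta_\alpha+\frac{h^{2k}}{\Lambda}\Big(h^{-|\alpha|}K_\alpha(\zeta)Y-\hat\theta_\alpha\Big).\tag{6}$$

This is a weighted running mean. A period of scale $h$ adds $h^{2k-1}/(2m)$ to the weight of every cell. Two schedules for the scales are used.

**Schedule A.** Let $\rho$ be an envelope with $\int_0^\infty\rho^{2k-1}dt=\infty$. In the period $[l,l+1]$, use the largest scale with $\sqrt n\,h\le\rho(l+1)$. End the epoch after the first period for which $\Lambda\ge m^5$. Since $h\ge\frac12\min\{1/m,\,r/\sqrt n,\,\rho(l+1)/\sqrt n\}$, the divergence of the integral implies that every epoch ends.

**Schedule B.** In epoch $m$, take $m^8$ distinct scales $h_j\le m^{-10}$ and set $N_j\triangleq\lceil m^{-10}h_j^{1-2k}\rceil$, so that

$$m^{-10}\le N_jh_j^{2k-1}\le2m^{-10}.\tag{7}$$

List each $h_j$ exactly $N_j$ times and apply an independent, uniformly random cyclic shift to the list. Assign the result to the $N\triangleq\sum_jN_j$ periods of the epoch. The shift prevents the disturbance from concentrating its energy at the scale in use.

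In both schedules, the epoch boundaries are deterministic.

### C. Controller Design

With $\sigma\triangleq e-\xi$, the input is

$$u\triangleq\dot x_d+\dot\xi-k_e\sigma-k_s\,\mathrm{sgn}(\sigma),\qquad k_e>0,\quad k_s>\bar f+\bar d.\tag{8}$$

The resulting error system is

$$\dot\sigma=f(x)+d-k_e\sigma-k_s\,\mathrm{sgn}(\sigma).\tag{9}$$

Tracking is enforced by the sliding-mode term, so the model estimate does not affect stability.

For a library, the estimate is selected at the end of each epoch. A network *passes* in epoch $m$ if

$$\max_{1\le|\alpha|\le k}\ \sup_t\big\|\partial^\alpha\Phi(x_d(t))-\hat\theta_\alpha(t)\big\|<m^{-1/2}.\tag{10}$$

The controller reports a passing network from the first template that has one, and keeps its previous estimate if none passes. Condition (10) is open, so taking the first passing member of a fixed dense sequence makes the choice measurable. For formulas, this search is replaced by the procedure in the proof of Theorem 2.

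## IV. Stability and Recovery Analysis

### A. Tracking and Convergence of the Estimates

**Lemma 1.** Let $f\in C^{k+1}(\mathcal X)$. The controller (8) is well posed and bounded. It has envelope $\rho$ under Schedule A, and is $\mathcal L_p$-tracking for every $p\ge2k-1$ under Schedule B. Under either schedule and for each disturbance, the estimates at the end of epoch $m$ almost surely satisfy

$$\max_{1\le|\alpha|\le k}\ \sup_t\big\|\hat\theta_\alpha(t)-\partial^\alpha f(x_d(t))\big\|\le C/m\quad\text{for all large }m.\tag{11}$$

*Proof.* *Tracking.* The drift is Lipschitz and the set-valued sign map is monotone. Hence Filippov solutions of (9) are unique and depend continuously and causally on $d$ and $\xi$. For $\mathcal V_L\triangleq\frac12\|\sigma\|^2$,

$$\dot{\mathcal V}_L\le-k_e\|\sigma\|^2-(k_s-\bar f-\bar d)\|\sigma\|$$

for almost all $t$. Thus $\|\sigma\|\le r$, the state stays in $\mathcal X$, and $u$ is uniformly bounded. Moreover, $e=\xi$ for $t\ge T_0\triangleq r/(k_s-\bar f-\bar d)$.

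Under Schedule A, $\|\xi(t)\|\le\rho(t)$. Under Schedule B, (7) shows that epoch $m$ contributes at most $Cm^{-2}$ to $\int\|\xi\|^{2k-1}dt$. Larger exponents follow because $e$ is bounded.

*Bias.* Fix an epoch that starts after $T_0$, a cell, and $\alpha$. Under Schedule B, condition on the shift. For a block in the cell,

$$Y=\int_0^1f\big(x_d(t_0+hs)+hb(s)\zeta\big)\,ds-\int_1^2f\big(x_d(t_0+hs)\big)\,ds+\delta,$$

where $\delta$ is the mean of $d$ on the first half of the block minus its mean on the second half. The measurements from different blocks are independent, and $\|Y\|\le\|\delta\|+Ch$.

Expand the first integrand in $hb(s)\zeta$ to order $|\alpha|$. By (5), multiplying by $K_\alpha$ and taking expectations removes $\delta$, the second integral, and every Taylor term except the one indexed by $\alpha$. Hence $h^{-|\alpha|}\mathbb E[K_\alpha Y]$ is a weighted average of $\partial^\alpha f(x_d)$ over the block, plus $O(h)$. The conditional mean of $\hat\theta_\alpha$ is therefore within $C/m$ of $\partial^\alpha f(x_d(t))$ throughout the cell.

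*Variance.* Since $h^{2k-|\alpha|}\le h^k$, the conditional variance of $\hat\theta_\alpha$ is at most

$$C\Lambda^{-2}\sum_{\text{blocks}}h^{2k}\big(\|\delta\|^2+h^2\big).\tag{12}$$

Under Schedule A, this is at most $C/\Lambda\le Cm^{-5}$.

Under Schedule B, let $E_{l,j}$ be the average of $\|\delta\|^2+h_j^2$ over the blocks that the cell would contain in period $l$ at scale $h_j$. The Haar coefficient of $d$ on a block of length $2h$ has squared norm $2h\|\delta\|^2/4$. Bessel's inequality on the cell therefore gives

$$\sum_jE_{l,j}\le4\bar d^2+1\qquad\text{for every }l.$$

Period $l$ receives scale $h_j$ with probability $N_j/N$. By (7), the expectation over the shift of the sum in (12) is

$$\sum_l\sum_j\frac{N_j}{N}\,\frac{h_j^{2k-1}}{2m}\,E_{l,j}\le Cm^{-11}.$$

Also $\Lambda\ge\frac12m^{-3}$ by (7). The expectation of (12) is thus again at most $Cm^{-5}$.

By Chebyshev's inequality, $\hat\theta_\alpha$ differs from its conditional mean by more than $1/m$ with probability at most $Cm^{-3}$. Summing over the $m$ cells and the multi-indices gives $Cm^{-2}$. The Borel-Cantelli lemma yields (11). ∎

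### B. Finiteness of the Index

**Lemma 2.** For any two graphs there is an integer $N$ with the following property. If two swept analytic KANs on these graphs have the same derivatives of orders $1,\ldots,N$ along $x_d$, then their maps differ by a constant. The integer $N$ does not depend on the edges or on $x_d$.

*Proof.* Join the two networks at their inputs, and let $\Delta$ be one component of the difference of their maps. Fix $a\in\mathbb R^n$ and evaluate all signals at $x_d(t)+sa$. Write $y_{wv}\triangleq\phi_{wv}(\eta_v)$, so that $\Delta$ is a signed sum of some of the $y_{wv}$.

By analyticity and sweeping, there is an open interval $I$ on which $\partial_t\eta_v\ne0$ at $s=0$ for every node $v$ with an outgoing edge. Near $I\times\{0\}$, put $z_v\triangleq1/\partial_t\eta_v$. The chain rule gives

$$\partial_s\eta_i=a_i\ \text{ at the inputs},\qquad\partial_sy_{wv}=z_v\,(\partial_ty_{wv})(\partial_s\eta_v),\qquad\partial_sz_v=-z_v^2\,\partial_t\partial_s\eta_v.$$

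The edge functions do not appear in these identities. Proceeding through the graph in topological order and using (2), every $\partial_sy_{wv}$ and $\partial_sz_v$ becomes a polynomial in $a,y,z$ and their $t$-derivatives. Since $\partial_s$ commutes with $\partial_t$ and $\partial_sa=0$, induction gives

$$\partial_s^j\Delta=\Pi_j(a,y,z),\qquad j\ge1,$$

where each $\Pi_j$ is a differential polynomial in $t$ over $\mathbb Q$ that depends only on the graphs.

Let $N$ be given by Fact 1, maximized over the components. Under the hypothesis, $\Pi_1,\ldots,\Pi_N$ vanish on $I\times\{0\}$, and so do their $t$-derivatives. Hence every $\Pi_j$ vanishes there. Since $a$ is arbitrary, all derivatives of $\Delta$ of positive order vanish at an interior point of $\mathcal X$. By analyticity, $\Delta$ is constant. ∎

### C. Indistinguishable Plants

The next lemma constructs a bounded disturbance that hides the $k$-th derivative from every controller that tracks too well. The difficulty is that a controller can wait until the disturbance is near its bound and probe at that moment. A Lyapunov function for the disturbance controls this effect.

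**Lemma 3.** Fix $k\ge1$, and let $Q$ be one of the following:

- $\sup_t\|e(t)\|/\rho(t)$, for an envelope with $\int_0^\infty\rho^{2k-1}dt<\infty$;
- $\int_0^\infty\|e\|^pdt$, with $0<p<2k-1$.

There is a random disturbance $d^0$, independent of the seed and with $\|d^0\|\le\bar d/2$, for which the following holds.

Let $f^0,f^1$ be drifts such that $\Delta\triangleq f^1-f^0$ satisfies $\|\Delta\|_{C^k}\le\lambda\le\bar d/2$, and the derivatives of $\Delta$ of orders $1,\ldots,k-1$ vanish along $x_d$. For any controller started at $e(0)=0$, let $P^0$ and $P^1$ be the laws of $(\omega,x,u)$ under $(f^0,d^0)$ and $(f^1,d^0-\Delta(x_d))$, respectively. Then, for every $M>0$,

$$\mathrm{TV}(P^0,P^1)\le P^0\big(Q+\|u\|_\infty>M\big)+C_M\lambda,\tag{13}$$

where $C_M$ does not depend on the drifts, the controller, or $\lambda$.

*Proof.* *Step 1: The disturbance.* On the open unit ball of $\mathbb R^n$, let $q(z)\triangleq1-\|z\|^2$ and $g(z)\triangleq-4z/q(z)$. Take independent Brownian motions $W_j$, independent of $\omega$, and set

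$$dD_j=\tau_j^{-1}g(D_j)\,dt+\tau_j^{-1/2}dW_j,\quad D_j(0)=0,\qquad d^0\triangleq\sum_ja_jD_j.\tag{14}$$

In the envelope case there is one term, with $a_1=\bar d/2$ and $\tau_1=\rho(t)$. In the $\mathcal L_p$ case, $j$ ranges over the positive integers, $\tau_j=2^{-j}$, and $a_j=c\,2^{-j(2k-1-p)/2}$, with $c$ chosen so that $\sum_ja_j=\bar d/2$.

For the generator $\mathcal A\triangleq\frac12\sum_i\partial_i^2+g\cdot\nabla$, direct calculation gives

$$\mathcal Aq^{-2}=(2n+4)q^{-3}-4q^{-4}\le C-2q^{-4}.\tag{15}$$

Since $q^{-2}$ blows up at the unit sphere and $\mathcal Aq^{-2}$ is bounded above, no $D_j$ reaches the sphere. Thus (14) has a unique global strong solution and $\|d^0\|\le\bar d/2$. Let $(\mathcal F_t)$ be the augmented filtration generated by $\omega$ and the $W_j$, with $\omega$ measurable at time zero.

*Step 2: The signal to be hidden.* Run the closed loop with $(f^0,d^0)$, and put $\psi\triangleq\Delta(x)-\Delta(x_d)$. In the envelope case, let $\chi_1=1$. In the $\mathcal L_p$ case, let $R$ be the diameter of $\mathcal X$. Take a piecewise linear partition of unity $(\chi_j)$ on $(0,R]$, with $\chi_j$ supported in $[2^{-j}R,2^{2-j}R]$ and $|\chi_j'|\le2^j/R$. Define

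$$\psi_j\triangleq\frac{\chi_j(\|e\|)\,\psi}{a_j},\qquad B_j(t)\triangleq\int_0^t\Big(\frac{\|\psi_j\|^2}{\tau_j}+\tau_j\|\dot\psi_j\|^2\Big),\qquad B\triangleq\sum_jB_j.$$

Each $\psi_j$ is adapted and locally absolutely continuous, $\psi_j(0)=0$, and $\sum_ja_j\psi_j=\psi$.

On the event $Q+\|u\|_\infty\le M$, the velocity $\dot x$ is bounded, and Taylor's theorem gives

$$\|\psi\|\le C\lambda\|e\|^k,\qquad\|\dot\psi\|\le C_M\lambda\|e\|^{k-1}.$$

In the envelope case, it follows that $\dot B\le C_M\lambda^2\rho^{2k-1}$. In the $\mathcal L_p$ case, at most three indices contribute at any time. For each of them $\|e\|$ is comparable to $2^{-j}$, so

$$\dot B_j\le C_M\lambda^2a_j^{-2}\|e\|^{2k-1}\le C_M\lambda^2\|e\|^p.$$

In both cases, $B(\infty)\le\beta\triangleq C_M\lambda^2$ on this event. Let $S_0\triangleq\inf\{t:B(t)>\beta\}$. Since $B$ is left continuous,

$$B(S_0)\le\beta,\qquad\mathbb P(S_0<\infty)\le P^0(Q+\|u\|_\infty>M).\tag{16}$$

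*Step 3: Distance from the disturbance bound.* Let $q_j\triangleq q(D_j)$, and define

$$V_j\triangleq\|\psi_j\|^2q_j^{-2},\qquad A_j(t)\triangleq\int_0^t\tau_j^{-1}\|\psi_j\|^2q_j^{-4}.$$

By Itô's formula, (15), and Young's inequality, the drift of $V_j$ is at most

$$2\|\psi_j\|\|\dot\psi_j\|q_j^{-2}+\tau_j^{-1}\|\psi_j\|^2\big(C-2q_j^{-4}\big)\le-\dot A_j+C\dot B_j.$$

Localization and Fatou's lemma give $\mathbb E[V_j(T)+A_j(T)]\le C\,\mathbb EB_j(S_0)$ for every bounded stopping time $T\le S_0$, with $C$ independent of $j$.

For $j\ge1$, let $S_j$ be the first time at which $V_j=1/16$, and let $S'\triangleq\inf_{j\ge0}S_j$. Apply the last inequality with $T=\min\{S_j,S_0,t\}$, let $t\to\infty$, and sum over $j$. This gives

$$\mathbb P(S'<\infty)\le\mathbb P(S_0<\infty)+C\beta,\qquad\sum_j\mathbb EA_j(S')\le C\beta.\tag{17}$$

*Step 4: Change of measure.* Before $S'$, $\|\psi_j\|\le q_j/4$. Since $1-\|D_j\|\ge q_j/2$, it follows that $q\ge q_j/4$ on the segment from $D_j$ to $D_j-\psi_j$. As $\|\nabla g\|\le12q^{-2}$,

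$$\|g(D_j)-g(D_j-\psi_j)\|\le C\|\psi_j\|q_j^{-2}.$$

Before $S'$, define

$$\nu_j\triangleq\tau_j^{-1/2}\big(g(D_j)-g(D_j-\psi_j)\big)-\tau_j^{1/2}\dot\psi_j,\qquad\Theta(t)\triangleq\sum_j\int_0^t\|\nu_j\|^2.$$

By (16) and (17), $\mathbb E\Theta(S')\le C\beta$. Let $S$ be the minimum of $S'$ and the first time at which $\Theta=1$, and set $\nu_j=0$ from time $S$ on. By Markov's inequality and (17),

$$\mathbb P(S<\infty)\le\mathbb P(S_0<\infty)+C\beta.$$

Fact 2 provides $\mathbb P'$ with $\mathrm{TV}(\mathbb P,\mathbb P')\le C\sqrt\beta$. Under $\mathbb P'$, the seed keeps its law, and the processes $W_j'\triangleq W_j+\int_0^t\nu_j$ are independent Brownian motions, independent of the seed. Let $D_j'$ solve (14) with $W_j'$ in place of $W_j$, and put $d^1\triangleq\sum_ja_jD_j'-\Delta(x_d)$. Under $\mathbb P'$, the closed loop with $(f^1,d^1)$ has law $P^1$.

By the choice of $\nu_j$, the process $D_j-\psi_j$ solves the equation for $D_j'$ until time $S$. On $\{S=\infty\}$, pathwise uniqueness therefore gives $d^1=d^0-\Delta(x)$, that is,

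$$f^1(x(t))+d^1(t)=f^0(x(t))+d^0(t).$$

On this event, the solution $(x,u)$ of the first loop also solves the second, and the two coincide by well-posedness. Hence $\mathrm{TV}(P^0,P^1)\le\mathbb P(S<\infty)+\mathrm{TV}(\mathbb P,\mathbb P')$, which with (16) gives (13). ∎

### D. General Libraries

**Theorem 1.** Under Assumption 1, every library has a finite index $\kappa$, bounded by a number that depends only on its graphs. Moreover:

(a) For an envelope $\rho$, a bounded controller that has envelope $\rho$ and achieves symbolic recovery exists if and only if

$$\int_0^\infty\rho(t)^{2\kappa-1}dt=\infty.$$

(b) A bounded $\mathcal L_p$-tracking controller that achieves symbolic recovery exists if and only if $p\ge2\kappa-1$.

When these conditions hold, (6), (8), and (10) with $k=\kappa$ give such a controller, using Schedule A for (a) and Schedule B for (b).

*Proof.* The bound on $\kappa$ follows from Lemma 2, applied to each pair of graphs.

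*Sufficiency.* Lemma 1 gives the tracking properties. By (11), almost surely the networks in $\mathcal Z$ pass (10) for all large $m$. The selected template is then $\mathcal K_*$ or an earlier one.

By compactness, every subsequence of the estimates has a further subsequence that converges within a single template. By (10) and (11), the limit has the same derivatives of orders $1,\ldots,\kappa$ as $f$ along $x_d$. Its map is thus $f$ plus a constant. No earlier template contains such a network, so the limit lies in $\mathcal Z$. Consequently, earlier templates are selected only finitely often, and the distance to $\mathcal Z$ tends to zero.

*Necessity.* The library contains maps $\Phi^0,\Phi^1$ with nonconstant difference whose derivatives of orders $1,\ldots,\kappa-1$ agree along $x_d$. For $\kappa\ge2$, this follows from the minimality of $\kappa$. For $\kappa=1$, take a nonconstant map and the zero map. The drifts $f^i\triangleq\varepsilon\Phi^i$ belong to the library for $0<\varepsilon\le1$.

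Suppose a bounded controller has an envelope with a convergent integral, or is $\mathcal L_p$-tracking with $p<2\kappa-1$. Then $Q+\|u\|_\infty\le M$ for some $M$ independent of $\varepsilon$. Lemma 3 with $k=\kappa$ gives $\mathrm{TV}(P^0,P^1)<1$ for small $\varepsilon$.

Consider the event that the estimated map converges to $f^0$ modulo constants. If the controller achieved symbolic recovery, Fubini's theorem would give this event probability $1$ under $P^0$ and probability $0$ under $P^1$. This is a contradiction. ∎

At the critical exponent, parts (a) and (b) differ. The error can lie in $\mathcal L_{2\kappa-1}$, although no envelope fixed in advance can.

### E. Tree-Structured Networks

A formula is unchanged by an affine change of a hidden node value that is compensated in the adjacent edges. Given a compact interval $I=[t_0,t_1]\subset U$ of length at most one, this freedom is removed as follows. Rescale the internal nodes, from the root down, so that $\phi_v'(\eta_v)=1$ at $t_0$. Then shift the edges so that every $\phi_v(\eta_v)$ vanishes at $t_0$. The resulting edges are called *normalized*, and they represent $F$ up to a constant.

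**Theorem 2.** Let Assumption 1 hold.

(a) Let $f\in C^3(\mathcal X)$, and let a component $F$ of $f$ be a regular formula with unknown tree and edges. Run (6) and (8) with $k=2$. Schedule A attains any envelope with $\int_0^\infty\rho^3dt=\infty$, and Schedule B is $\mathcal L_3$-tracking. There is a procedure, using a number of operations polynomial in $n$ and $m$ at the end of epoch $m$, such that for each disturbance, almost surely:

- it returns the tree of $F$ exactly for all large $m$;
- for any given interval $I$ as above, it returns each normalized edge with uniform error $O(1/m)$ on the range that its argument visits along $x_d$ during $I$.

(b) Let $n\ge3$ and $x_{d,1}=x_{d,2}$. Fix $0<p<3$, or fix an envelope with $\int_0^\infty\rho^3dt<\infty$. No controller has all of the following properties almost surely, for every disturbance and every drift whose components are regular formulas:

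- $u\in\mathcal L_\infty$;
- $e\in\mathcal L_p$, or $\|e\|=O(\rho)$, respectively;
- the reported trees are eventually correct.

No uniformity of the bounds is assumed in (b).

*Proof of (a).* Lemma 1 gives the tracking claims. Write $F_i$ and $F_{ij}$ for partial derivatives along $x_d$. Let $v^+$ be the parent of $v$, let $\mathcal S_v$ be the set of leaves at or below $v$, and write $w\succeq v$ if $w$ is $v$ or an ancestor of $v$. On $U$, define

$$\gamma_v\triangleq\phi_v'(\eta_v),\qquad\Gamma_v\triangleq\prod_{w\succeq v}\gamma_w,\qquad H_v\triangleq\sum_{w\succeq v}\frac{\phi_w''(\eta_w)}{\gamma_w\Gamma_w},$$

with $\Gamma_{o^+}\triangleq1$ and $H_{o^+}\triangleq0$. The chain rule gives $F_i=\Gamma_i$ for each leaf. It also gives $\partial_j\eta_w=F_j/\Gamma_w$ for $j\in\mathcal S_w$, and $\partial_j\eta_w=0$ otherwise. Differentiating $\log|F_i|$ with respect to $x_j$, for distinct leaves $i$ and $j$, yields

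$$H_{ij}\triangleq\frac{F_{ij}}{F_iF_j}=H_v,\qquad v\text{ the lowest common ancestor of }i\text{ and }j.\tag{18}$$

By (R1) and (R2), $H_v\not\equiv H_{v^+}$ for every internal $v\ne o$.

*The tree.* An input $i$ is a leaf if and only if $F_i\not\equiv0$. Suppose the leaf set $\mathcal S_v$ of an internal node is known. For a pair $\{i',j'\}\subset\mathcal S_v$, form the graph on $\mathcal S_v$ that joins $i$ and $j$ when $H_{ij}\not\equiv H_{i'j'}$. There are two cases.

- If $H_{i'j'}\not\equiv H_v$, any two leaves below different children of $v$ are joined, so the graph is connected.
- If $H_{i'j'}\equiv H_v$, which holds for at least one pair, no such leaves are joined. For each internal child $w$, the set $\mathcal S_w$ is connected, because $H_w\not\equiv H_v$. The components are therefore the leaf sets of the children of $v$.

Finding a pair whose graph is disconnected, and recursing on its components, recovers the tree.

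By (R1), $H_{ij}\equiv H_{i'j'}$ if and only if $F_{ij}F_{i'}F_{j'}-F_{i'j'}F_iF_j\equiv0$. The recursion thus uses polynomially many tests of whether a polynomial in the derivatives vanishes along $x_d$. The procedure substitutes the estimates $\hat\theta_\alpha$, and declares a function zero if its supremum norm is at most $m^{-1/2}$. By (11), each tested function is estimated with error $O(1/m)$, so all tests are correct for large $m$. If the recursion fails in an earlier epoch, the previous estimate is kept.

*The edges.* Let $y_v\triangleq\phi_v(\eta_v)$ and $\mu_v\triangleq\sum_{i\in\mathcal S_v}F_i\,\dot x_{d,i}$. Along $x_d$,

$$\dot\eta_v=\frac{\mu_v}{\Gamma_v},\qquad\dot y_v=\frac{\mu_v}{\Gamma_{v^+}},\qquad\frac{\dot\gamma_v}{\gamma_v}=(H_v-H_{v^+})\,\mu_v.$$

For the normalized edges and $t\in I$, integration gives

$$\gamma_v(t)=\exp\int_{t_0}^t(H_v-H_{v^+})\mu_v\quad(v\text{ internal}),\qquad y_v(t)=\int_{t_0}^t\frac{\mu_v}{\Gamma_{v^+}}\quad(\text{all }v).\tag{19}$$

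By (18), the first formula involves only first and second derivatives of $F$. It determines every $\Gamma_{v^+}$, then every $y_v$, and then every $\eta_v$ by (2).

On $I$, the denominators are bounded away from zero and the integrands are Lipschitz. Substituting the estimates and using Riemann sums over the cells therefore gives $(\eta_v,y_v)$ at the grid points with error $O(1/m)$. Since $\eta_v$ and $\phi_v$ are Lipschitz, nearest-neighbor interpolation of this table approximates $\phi_v$ on $\eta_v(I)$ with error $O(1/m)$.

*Proof of (b).* For $0<\varepsilon\le1$, consider the drifts whose first components are

$$F^0=c\,(x_1+x_2+x_3),\qquad F^\varepsilon=c\Big(\frac2\varepsilon\log\frac{\exp(\varepsilon x_1)+\exp(\varepsilon x_2)}2+x_3\Big),$$

and whose other components are zero. A fixed small $c>0$ ensures the bound $\bar f$. Both are regular formulas. The tree of $F^\varepsilon$ has an internal node with leaf set $\{1,2\}$, and the tree of $F^0$ does not. Their difference is

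$$F^\varepsilon-F^0=\frac{2c}\varepsilon\log\cosh\frac{\varepsilon(x_1-x_2)}2.$$

It has $C^2$ norm $O(\varepsilon)$, and its gradient vanishes along $x_d$.

Suppose a controller has the three properties, and apply Lemma 3 with $k=2$. The law $P^0$ does not depend on $\varepsilon$, and $Q+\|u\|_\infty$ is finite $P^0$-almost surely. Choose $M$ so that the first term of (13) is below $1/2$, and then $\varepsilon$ so that the second is too. Then $\mathrm{TV}(P^0,P^1)<1$. However, the event that the first reported tree is eventually that of $F^0$ has probability $1$ under $P^0$ and $0$ under $P^1$, a contradiction. ∎

## V. Examples

### A. Effect of the Architecture

*Additive networks.* If no graph in the library has hidden nodes, the gradient along $x_d$ gives the derivative of each edge on an interval. By analyticity, $\kappa=1$.

*Trees.* If every output of every network in the library is a formula, then $\kappa\le2$. Indeed, deleting constant edges, merging chains, and absorbing affine hidden edges makes each formula regular. By (18) and (19), two such formulas with equal first and second derivatives along $x_d$ have the same tree. Their normalized edges also agree on nondegenerate intervals. Analytic continuation, from the leaves upward, shows that the formulas differ by a constant.

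*Shared hidden nodes.* The index can grow exponentially with depth. Let $x_{d,1}=x_{d,2}$ be nonconstant, and set $G_l\triangleq(x_1-x_2)^{2^{l-1}}$. Let hidden layer $l$ consist of the three nodes $x_1+G_l$, $x_1-G_l$, and $x_1$. The identity

$$G_{l+1}=\tfrac12(x_1+G_l)^2+\tfrac12(x_1-G_l)^2-x_1^2$$

shows that each layer is obtained from the previous one as in (2). Every hidden node equals $x_{d,1}$ along the reference, so the network is swept. With $L$ layers of edges, it outputs $G_L$, whose derivatives of order below $2^{L-1}$ vanish along $x_d$. Every library contains the zero map, so any library containing this network has $\kappa\ge2^{L-1}$.

Theorem 1 then gives the following thresholds for symbolic recovery.

| Library | Index | $\mathcal L_p$ tracking | Envelope $(1+t)^{-a}$, $a>0$ |
|---|---|---|---|
| Additive | $1$ | possible iff $p\ge1$ | possible iff $a\le1$ |
| Trees of any depth | at most $2$ | possible if $p\ge3$ | possible if $a\le1/3$ |
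| Contains the network for $G_L$ | at least $2^{L-1}$ | requires $p\ge2^L-1$ | requires $a\le1/(2^L-1)$ |

### B. A Four-State Benchmark

The simulation in [3] has four states and a sinusoidal reference with equal coordinates, so Theorem 2(b) applies to that reference. Any design satisfying $\dot{\mathcal V}_L\le-k_e\|e\|^2$ with $\mathcal V_L\ge0$ has $e\in\mathcal L_2$. With bounded input, such a design cannot recover all regular formulas under all bounded disturbances, whichever penalty is added to its update law.

The first three components of the simulated drift, such as $4\tanh(x_1+\sin\pi x_2)$, are regular formulas along this reference and are covered by Theorem 2(a). The fourth contains the hidden node $x_1-x_2$, which is constant along the reference. The hypotheses fail for that component, and a different reference is needed to apply the results to it.

## VI. Conclusions

For the plant (1) with a periodic analytic reference and the libraries of Definition 1, asymptotic tracking and symbolic recovery can be achieved together. One integer determines exactly which envelopes and $\mathcal L_p$ bounds are compatible with recovery under bounded input. For regular tree-structured networks, recovery is explicit and requires only $\mathcal L_3$ tracking error. On references with two equal coordinates and $n\ge3$, the $\mathcal L_2$ error of standard Lyapunov-based designs is too small to permit it.

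The results are asymptotic, and they rely on exact state measurements and ideal switching. For general libraries, the bound on $\kappa$ is not explicit, the search (10) is not claimed to be efficient, and the set $\mathcal Z$ may contain inequivalent networks. Open problems include computing $\kappa$ for typical fully connected KANs and finding the thresholds under measurement noise or smoother disturbances.
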